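# Sharp lower bounds for arrival rate estimation from doubly stochastic Poisson process data under detailed balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel method of Zhang and Kou recovers the arrival rate of a Cox process of brightness $\mu$ with normalized squared error of order $\mu^{-1/2}$. We ask how small the error of any method can be. The rates considered are bounded above and away from zero, and their autocorrelation function has a finite nonzero slope at the origin. Stationarity and ergodicity give no lower bound: a rate with the autocorrelation of a two-state Markov chain can be recoverable without error. If the rate is a function of a Markov process in detailed balance, on any standard Borel space, the error is at least of order $\mu^{-1}$. We find the sharp asymptotic constant in closed form and attain it for two-level systems with bounded autocorrelation curvature. For finite Markov chains with two brightness levels, a fixed switching time scale and entropy production at most $\sigma$, the smallest possible error is of order $\{\mu(\mu^2+\sigma)\}^{-1/3}$.

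## 1. Introduction

A doubly stochastic Poisson process, or Cox process, is a point process $N$ that is Poisson conditionally on a random arrival rate $\lambda(t)$ [Cox (1955)]. It is the standard description of photon arrivals in single-molecule experiments. There $\lambda(t)=\mu\lambda_0(t)$, where the brightness $\mu$ is set by the laser and $\lambda_0(t)$ by the hidden conformation of the molecule.

Building on Diggle (1985), Zhang and Kou (2010) studied kernel estimation of $\lambda(t)$ at large $\mu$. Their Theorem 2.1 gives a mean square error which, divided by $\mu^2$, is of order $\mu^{-1/2}$. It depends on the molecule only through the mean rate and the autocorrelation function (ACF). They also remark that a stochastic rate cannot be estimated consistently.

In this article we ask how far their error can be reduced for the *most favorable* molecule, by an observer who may know its mechanism. We therefore need a bound valid for every mechanism, which a minimax argument does not supply. The difficulty is that a complicated molecule might keep time, so that photons emitted long before or after a conformational change reveal exactly when it happened. We obtain three results for rates bounded above and away from zero.

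1. Under the assumptions of Zhang and Kou's Theorem 2.1, timekeeping can make the error zero at every brightness.
2. Under detailed balance, the condition for thermal equilibrium, a finite nonzero slope of the ACF at the origin forces an error of order at least $\mu^{-1}$. We determine the sharp constant. The number of hidden conformations and the length of their memory are unrestricted.
3. A finite two-level system, switching on a fixed time scale, can improve on the order $\mu^{-1}$ only if its entropy production is much larger than $\mu^2$. We determine the order of the best error at every level of dissipation.

Linear and nonlinear estimation of Cox rates are classical [Snyder (1972); Grandell (1976)]. The closest error asymptotics concern a fixed finite Markov chain with rare transitions, observed in noise; see Khasminskii and Zeitouni (1996) and Golubev (2000) for filtering, and Shue, Anderson and De Bruyne (2000) for smoothing. For such a chain the order $\mu^{-1}$ is what the theory of Poisson change points suggests [Kutoyants (1998)]. Recent bounds for photon detection, such as those of Jorgensen and Johnson (2026), concern finite-dimensional parameters. We know of no earlier bound that covers all equilibrium mechanisms, or that gives the dependence of the recovery error on dissipation.

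Section 2 defines the error and gives the example. Section 3 treats detailed balance, and Section 4 treats driven systems. Section 5 concludes. All proofs are in the supplement at the end of the article.

## 2. Estimation of the arrival rate

### 2.1. The error criterion

**Assumption 1.** The process $\lambda_0$ is stationary and measurable, with values in $[a,b]$, where $0<a<b<\infty$.

Let $C(t)=\operatorname{cov}(\lambda_0(0),\lambda_0(t))$.

**Assumption 2.** The right derivative $C'(0^+)=-\beta$ exists, and $0<\beta<\infty$.

This is the cusp condition under which the kernel error is of order $\mu^{-1/2}$. Define
$$
R(\mu)=E\{\lambda_0(0)-E(\lambda_0(0)\mid N)\}^2,
$$
where $N$ is observed on the whole line. Every estimate $\hat\lambda$ based on a window $[0,T]$ satisfies
$$
\frac1{\mu^2T}\,E\int_0^T\{\hat\lambda(t)-\lambda(t)\}^2dt\ \ge\ R(\mu).
$$
Thus a lower bound on $R(\mu)$ applies to the normalized mean integrated square error (MISE) of every method, however long the experiment.

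### 2.2. An example with no error

**Theorem 2.1.** *Take any stationary irreducible two-state Markov chain with values $a$ and $b$. There is a stationary ergodic process $\lambda_0$ with the same two-dimensional distributions for which $R(\mu)=0$ for every $\mu>0$. For each fixed $\mu$, an estimate that uses the law of $\lambda_0$ has MISE tending to zero as $T\to\infty$.*

A kernel estimate with a given bandwidth has exactly the same mean square error for this process as for the Markov chain. The construction uses deterministic dynamics, following the idea of Furstenberg (1967) that a signal of zero entropy can be separated from independent noise.

## 3. Lower bounds under detailed balance

### 3.1. The bounds

**Assumption 3.** $\lambda_0(t)=g(X_t)$, where $X$ is a stationary Markov process on a standard Borel space, and $(X_0,X_t)$ has the same law as $(X_t,X_0)$ for every $t$.

This includes reversible chains with any number of states and overdamped diffusions on energy landscapes. No mixing condition is imposed, so the ACF may decay as a power law.

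**Theorem 3.1.** *Under Assumptions 1–3, $R(\mu)\ge c/\mu$ for all $\mu\ge1$. The constant $c>0$ depends only on $a$, $b$, $\beta$ and $C(0)-C(1)$.*

This proves a quantitative form of Zhang and Kou's remark on consistency for bounded equilibrium rates.

To state the sharp constant, consider a Poisson process on $[0,r]$ whose rate changes from $x$ to $y\ne x$ at a uniformly distributed time. Let $\kappa_r(x,y)$ be the Bayes risk for estimating this rate function under integrated square error.

**Lemma 3.2.** *For distinct $x,y\in[a,b]$, as $r\to\infty$, $\kappa_r(x,y)$ converges to*
$$
\kappa(x,y)=\frac{\pi(y-x)^2}{2}\int_{-\infty}^{\infty}\frac{\frac14+v^2}{\cosh^2(\pi v)\,\Psi(\frac12+iv)}\,dv, \tag{3.1}
$$
*where $\Psi(z)=(1-z)x+zy-x^{1-z}y^z$. Moreover, $\kappa$ is symmetric and*
$$
\frac{\kappa(x,y)}{(y-x)^2}\ge\frac{\kappa(a,b)}{(b-a)^2}. \tag{3.2}
$$

Call $\lambda_0$ a *step process* if its paths agree almost everywhere with step functions and its mean number of jumps per unit time is finite. In that case, let $\Pi(dx,dy)$ be the mean number of jumps per unit time from level $x$ to level $y$.

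**Theorem 3.3.** *Suppose that Assumptions 1–3 hold. If $\lambda_0$ is not a step process, then $\mu R(\mu)\to\infty$ as $\mu\to\infty$. If it is a step process, then*
$$
\liminf_{\mu\to\infty}\mu R(\mu)\ge\int\kappa\,d\Pi. \tag{3.3}
$$
*In both cases,*
$$
\liminf_{\mu\to\infty}\mu R(\mu)\ \ge\ \frac{2\kappa(a,b)}{(b-a)^2}\,|C'(0^+)|. \tag{3.4}
$$

The idea of the proof is as follows. In a steady state, information about the hidden conformation decays no faster than photons supply it. The accuracy of the kernel estimate limits this supply to $O(\sqrt\mu)$ per unit time. Under detailed balance, the conditional law of the conformation cannot move without a loss of information. Hence the photons outside an interval cannot detect a shift of the path inside it by $o(\mu^{-1/2})$.

### 3.2. An estimator that attains the bound

Suppose that $\lambda_0$ takes values in a known finite set $V\subset[a,b]$, and put $\ell=\mu^{-3/4}$. Define a measure $W$ on $V$-valued functions on $[-\ell,\ell]$. It gives unit mass to each constant function. For each ordered pair $x\ne y$, it gives mass $du$ to the function with a single jump from $x$ to $y$ at $u$. With arrival times $s_i$, estimate $\lambda_0(t)$ by
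$$
\tilde\lambda_0(t)=\frac{\int f(0)\Lambda_t(f)\,W(df)}{\int\Lambda_t(f)\,W(df)},\qquad
\Lambda_t(f)=e^{-\mu\int_{-\ell}^{\ell}f}\prod_{|s_i-t|\le\ell}f(s_i-t).
$$
This estimate uses no information about the hidden states or their transition rates.

**Theorem 3.4.** *Let $\lambda_0$ be a stationary $V$-valued step process such that*
$$
P(\text{at least two jumps in }[0,t])\le Lt^2,\qquad t>0. \tag{3.5}
$$
*Then, for $\mu\ge1$,*
$$
E\{\tilde\lambda_0(0)-\lambda_0(0)\}^2\le\frac1\mu\int\kappa\,d\Pi+K\mu^{-3/2},
$$
*where $K$ depends only on $V$, $L$ and a bound on the jump rate. The hypotheses hold for every function of a stationary finite Markov chain. They also hold for every two-valued process that satisfies Assumptions 1 and 2 and has $C''$ bounded on $(0,\infty)$.*

Consequently, $\mu R(\mu)$ converges to the right side of (3.3) for every nonconstant rate driven by a finite irreducible reversible chain. It converges to the right side of (3.4) for every process in Theorem 3.3 with levels $a,b$ and bounded $C''$.

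The constant in (3.4) is also optimal for a prescribed ACF. Let $C(t)=C(0)\int e^{-\theta t}\rho(d\theta)$, where $\rho$ is a probability law on $(0,\infty)$ with finite second moment and $0<C(0)\le(b-a)^2/4$. Let the hidden state consist of a rate $\theta$ and a level in $\{a,b\}$. At rate $\theta$, redraw both independently: the rate from the law proportional to $\theta\rho(d\theta)$, and the level from a law with variance $C(0)$. This process is reversible, has ACF $C$, and attains (3.4).

### 3.3. Numerical illustration

The two-state example of Zhang and Kou has arrival rates $400$ and $1000$, mean rate $828.57$, and $20/7$ jumps per unit time. Since $\kappa$ is homogeneous of degree one and $\kappa(400,1000)\approx1330$, the leading term of the optimal normalized error is
$$
\frac{20}{7}\cdot\frac{1330}{828.57^2}\approx0.55\times10^{-2}.
$$
Their Table 1 reports $2.17\times10^{-2}$ to $2.43\times10^{-2}$ at the optimal bandwidths. The leading term thus suggests room for a factor of about four. This is an evaluation of the asymptotic formula, not a simulation.

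## 4. Driven systems

Let $X$ be a stationary irreducible finite Markov chain with transition rates $q_{ij}$ and stationary law $\pi$. Its entropy production rate is
$$
\sum_{i\ne j}\pi_iq_{ij}\log\frac{\pi_iq_{ij}}{\pi_jq_{ji}}\in[0,\infty].
$$
This measures dissipation, and it vanishes exactly under detailed balance.

Fix $\nu,p>0$. Let $\mathcal M(\sigma)$ consist of all processes $\lambda_0=g(X)$, with any finite number of hidden states, such that:

- $g$ takes the values $a$ and $b$;
- $\lambda_0$ makes on average at most $\nu$ jumps per unit time;
- $P(\lambda_0(1)\ne\lambda_0(0))\ge p$;
- the entropy production rate is at most $\sigma$.

The second and third conditions fix the time scale of switching.

**Theorem 4.1.** *There is $c=c(a,b,\nu,p)>0$ such that, for all $\mu\ge1$ and $0\le\sigma<\infty$, every process in $\mathcal M(\sigma)$ satisfies*
$$
R(\mu)\ge c\,\{\mu(\mu^2+\sigma)\}^{-1/3}.
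$$
*If $\nu\ge3$ and $p\le1/3$, then for each such $\mu$ and $\sigma$ some process in $\mathcal M(\sigma)$ satisfies*
$$
R(\mu)\le K(a,b)\,\{\mu(\mu^2+\sigma)\}^{-1/3}.
$$

When the ACF has bounded curvature, dissipation below the scale $\mu^2$ does not even change the constant.

**Proposition 4.2.** *For each $\mu$, let $\lambda_0$ be an $\{a,b\}$-valued function of a stationary irreducible finite chain, which may depend on $\mu$. Suppose that $|C'(0^+)|$ and $\sup_{t>0}|C''(t)|$ stay bounded and that the entropy production rate is $o(\mu^2)$. Then*
$$
\mu R(\mu)-\frac{2\kappa(a,b)}{(b-a)^2}|C'(0^+)|\to0 .
$$

*Connection with thermodynamic uncertainty relations.* That precise clocks must dissipate is known from Barato and Seifert (2015, 2016) and Gingrich et al. (2016). The example in Theorem 4.1 is their biased cycle. The lower bound uses the rescaling of probability currents familiar from that literature [Dechant and Sasa (2020)], in the form for subsystems that includes an information flow [Horowitz and Esposito (2014); Tanogami, Van Vu and Saito (2023)]. Here the other subsystem is the entire photon record. The balance between the supply and loss of information in a filter goes back to Mitter and Newton (2005).

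## 5. Conclusion

For equilibrium systems satisfying Assumptions 1 and 2, the kernel error $\mu^{-1/2}$ can be improved at most to order $\mu^{-1}$, and only step processes can reach that order. Given the range of the rate and the initial slope of its ACF, two-level systems with bounded ACF curvature are asymptotically the easiest to recover. Without a physical restriction on the dynamics, the error can be zero.

Our proofs require the rate to be bounded above and away from zero, so they do not cover the untruncated log Gaussian model. The dependence on dissipation for systems with more than two levels also remains open.

## Supplement: Technical proofs

We write $\mathcal L$ for a law, $\|\cdot\|$ for total variation distance, and $I$ for mutual information. Pinsker's inequality reads $\|P-Q\|^2\le\mathrm{KL}(P\|Q)/2$. The letters $c,K$ denote positive constants that may change between lines.

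If $P_f,P_{f'}$ are Poisson laws with rates $\mu f,\mu f'$ and $f,f'\ge a$, then
$$
\mathrm{KL}(P_f\|P_{f'})\le\frac{\mu}{2a}\int(f-f')^2,\qquad
1-\|P_f-P_{f'}\|\ge\frac12\exp\Big\{-\frac\mu{4a}\int(f-f')^2\Big\}. \tag{S.1}
$$
The second bound holds because its left side is at least half the squared Hellinger affinity.

Put $D(t)=E\{\lambda_0(t)-\lambda_0(0)\}^2=2\{C(0)-C(t)\}$. We shall use
$$
D(t)\le2\beta t. \tag{S.2}
$$
For two-valued processes this follows from subadditivity of $D$. Under Assumption 3 the transition operators $P_t$ are self-adjoint, so
$$
C(2s)+C(2t)-2C(s+t)=E\{(P_sg-P_tg)(X_0)\}^2\ge0 .
$$
Thus $C$ is convex, which gives (S.2). Being bounded, $C$ is also nonincreasing, so $D(1)>0$.

### S.1. Proof of Theorem 2.1

Let $k$ be the sum of the two transition rates, and let $\pi_b$ be the stationary probability of $b$. The map
$$
(x,y,z)\mapsto(x+\sqrt2,\ y+x,\ z+y)\pmod 1
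$$
is ergodic for Lebesgue measure [Furstenberg (1961)]. Write $(x_n,y_n,z_n)$ for its orbit. Form the suspension flow with roof $\tau(x)=-k^{-1}\log x$. It is ergodic for the probability measure $k\,dx\,dy\,dz\,du$ on $\{0\le u<\tau(x)\}$. Set $\lambda_0=b$ when the current value of $z$ is less than $\pi_b$, and $\lambda_0=a$ otherwise.

The number $n$ of roof crossings in $[0,t]$ depends only on $(x,u)$. It is zero with probability $k\int(\tau(x)-t)^+dx=e^{-kt}$. For $n\ge1$, $z_n$ equals $z+ny$ plus a function of $x$. Hence $z_0$ and $z_n$ are independent and uniform given $(x,u)$. The two-dimensional distributions are therefore those of the chain.

With probability tending to one as $T\to\infty$, we have $u\le T$, there are fewer than $2kT$ crossings in $[0,T+1]$, and no $x_n$ or $z_n$ with $n\le2kT$ is within $T^{-2}$ of $0$ or $\pi_b$ on the circle. The second statement follows from the ergodic theorem. The third follows from a union bound and absolute continuity.

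On this event, round $(x,y,z,u)$ to a grid of mesh $T^{-6}$. Each relevant $z_n$ and $\tau(x_n)$ changes by $O(T^{-4})$. The levels are unchanged, and the path changes on a subset of $[0,T]$ of length $O(T^{-2})$.

Let $\mathcal F_T$ be the set of $O(T^{25})$ paths generated by the grid. Let $\hat f$ minimize $\int_0^Tf^2-2\mu^{-1}\int_0^Tf\,dN$ over $\mathcal F_T$. Then
$$
\int_0^T(\hat f-\lambda_0)^2\le\min_{f\in\mathcal F_T}\int_0^T(f-\lambda_0)^2+\frac4\mu\max_{f\in\mathcal F_T}\Big|\int_0^Tf\,(dN-\mu\lambda_0\,dt)\Big| .
$$
The first term has mean $o(T)$. The second has mean $O(\sqrt{T\log T})$, by Bernstein's inequality conditionally on $\lambda_0$. So the MISE tends to zero, and $R(\mu)=0$. ∎

### S.2. What the record knows about time

In Sections S.2 and S.3, $\lambda_0=g(X)$ for a stationary Markov process $X$, and Assumption 1 and (S.2) hold. Constants depend only on $a$, $b$ and an upper bound for $\beta$.

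Let $N_J$ denote the record of arrivals in an interval $J$. Define $\Delta(h)$ as the supremum of
$$
\|\mathcal L(N_{(-\infty,0]},X_0)-\mathcal L(N_{(-\infty,0]},X_u)\|
$$
over $0\le u\le h$, and over both $X$ and its time reversal. To bound this distance, it suffices to bound it for $N_{(-s,0]}$ uniformly in large $s$.

**Lemma S.1.** *If $Y$ is an $[a,b]$-valued function of $N_{(-s,0]}$, then*
$$
I(N_{(-s,0]};X_0\mid X_t)\le\frac\mu{2a}\int_0^tE\{\lambda_0(r)-Y\}^2dr .
$$

*Proof.* The function $H(s)=I(N_{(-s,0]};X_0)$ is nondecreasing, and it is finite by (S.1). The Markov property, stationarity and the chain rule give
$$
\begin{aligned}
I(N_{(-s,0]};X_0\mid X_t)&=H(s)-I(N_{(-s,0]};X_t)\\
&=H(s)-H(s+t)+I(N_{(0,t]};X_t\mid N_{(-s,0]}).
\end{aligned}
$$
The first difference is nonpositive. The last term can only increase if we adjoin the path of $\lambda_0$ on $(0,t]$ to $X_t$. It is then at most the mean relative entropy between Poisson laws with rates $\mu\lambda_0$ and $\mu Y$ on $(0,t]$. Apply (S.1). ∎

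**Lemma S.2.** *Under detailed balance, $\Delta(h)^2\le Kh\sqrt\mu$ for $h\le\mu^{-1/2}$.*

*Proof.* Given $X_t$, the variable $X_{2t}$ is independent of $N_{(-s,0]}$. By detailed balance, it has the same conditional law given $X_t$ as $X_0$. Therefore
$$
I(N_{(-s,0]};X_0\mid X_t)=\mathrm{KL}\big(\mathcal L(N_{(-s,0]},X_0,X_t)\,\big\|\,\mathcal L(N_{(-s,0]},X_{2t},X_t)\big).
$$
Let $Y$ be the number of arrivals in $(-\mu^{-1/2},0]$, divided by $\sqrt\mu$ and clipped to $[a,b]$. For $0\le r\le\mu^{-1/2}$, (S.2) gives $E\{\lambda_0(r)-Y\}^2\le(4\beta+b)\mu^{-1/2}$. Apply Lemma S.1 and Pinsker's inequality with $2t=u$. ∎

**Lemma S.3.** *For an irreducible finite chain with entropy production at most $\sigma<\infty$, we have $\Delta(h)^4\le K\mu(\mu+\sigma)h^3$ for all $h>0$.*

*Proof.* Fix $s\ge T>0$ and put $\zeta=h/T$. Let $p_t$ be the conditional law of $X_t$ given $N_{(-s,t)}$, regarded as a function of that record. Its entries are positive. Put
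$$
f_{ij}=p_t(i)q_{ij},\qquad\chi_{ij}=\frac{f_{ij}-f_{ji}}{f_{ij}+f_{ji}},
$$
with $0/0=0$. Consider two systems that agree with the original before time $-T$ and always emit photons at rate $\mu g$. On $[-T,0]$ their hidden transition rates are
$$
q'_{ij}=(1+\zeta)q_{ij},\qquad q''_{ij}=(1+\zeta-\zeta\chi_{ij})q_{ij}.
$$
The rates $q''$ are nonnegative and depend on the past record.

*The second system reproduces the original law.* We have $p_t(i)q''_{ij}-p_t(j)q''_{ji}=f_{ij}-f_{ji}$, so the generators satisfy $p_tQ''_t=p_tQ$. Let $G=\operatorname{diag}(g)$. In the original system, the joint density of the record and the current state is a row vector $\rho_t$ proportional to $p_t$. It solves $\dot\rho_t=\rho_t(Q-\mu G)$ between arrivals and is multiplied by $\mu G$ at arrivals. Hence it also solves the linear equation with $Q''_t$ in place of $Q$. By uniqueness, the record and the current state have the same joint law in the two systems at every time.

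*The two modified systems are close.* Use the relative entropy formula for jump processes, together with the inequalities $r\log r-r+1\le(r-1)^2$ and $(u-v)^2/(u+v)\le\frac12(u-v)\log(u/v)$. For the joint laws of the hidden path and the record,
$$
\mathrm{KL}(P''\|P')\le\zeta^2E\int_{-T}^0\sum_{i\ne j}f_{ij}\chi_{ij}^2\,dt\le\frac{\zeta^2}2E\int_{-T}^0\sum_{i\ne j}f_{ij}\log\frac{f_{ij}}{f_{ji}}\,dt .
$$
The expectation may be taken in the original system. The last sum equals
$$
\sum_{i\ne j}p_t(i)q_{ij}\log\frac{\pi_iq_{ij}}{\pi_jq_{ji}}-\frac{d}{dr}\mathrm{KL}(p_te^{rQ}\|\pi)\Big|_{r=0}.
$$
The first term has mean at most $\sigma$. By Fatou's lemma, the second term, with its minus sign, has mean at most
$$
\liminf_{r\downarrow0}r^{-1}I(N_{(-s,t]};X_t\mid X_{t+r}).
$$
This is at most $K\mu$ by Lemma S.1 with $Y=a$. Hence $\mathrm{KL}(P''\|P')\le Kh^2(\mu+\sigma)/T$.

*The first system is a time change.* Its hidden path can be realized as $X_{\phi(t)}$, where $\phi(t)=t+\zeta(t+T)^+$. Its final state is then $X_h$. By (S.1) and (S.2), replacing its photon rate $\mu\lambda_0(\phi(t))$ by $\mu\lambda_0(t)$ costs relative entropy at most $\mu\beta Th/a$.

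Together these steps give
$$
\|\mathcal L(N_{(-s,0]},X_0)-\mathcal L(N_{(-s,0]},X_h)\|\le K\big\{h\sqrt{(\mu+\sigma)/T}+\sqrt{\mu Th}\big\}.
$$
Choose $T^2=h(\mu+\sigma)/\mu$. The resulting bound increases with $h$. It also applies to the reversed chain, which has the same ACF and entropy production. ∎

### S.3. Reduction to a location problem

Fix $0<h<w$. For $u\in[0,h]$, define the *shape*
$$
F_u(t)=\lambda_0\big(u+\min(t^+,w)\big),\qquad t\in\mathbb R .
$$
Its law does not depend on $u$. Write $F$ for a shape with this law, and put
$$
\varepsilon(h)=2\Delta(h)+h\sqrt{\mu\beta/(2a)} .
$$

**Lemma S.4.** *For each $u\in[0,h]$, the law of $(F_u,N)$ is within $\varepsilon(h)$ in total variation of a law $Q_u$ of the following form. The shape $F$ has its original marginal law, and its joint law with the record outside $(0,w+h]$ does not depend on $u$. Given both, the record inside is Poisson with rate $\mu F(t-u)$.*

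*Proof.* First replace the rate inside $(0,w+h]$ by $\mu F_u(t-u)$. This alters it on a set of length $h$, where the normalized mean square difference is at most $2\beta h$. By (S.1), the cost in total variation is at most $h\sqrt{\mu\beta/(2a)}$.

The law of $(X_u,F_u,X_{u+w})$ does not depend on $u$. Given this triple, the records before $0$ and after $w+h$ are independent, with laws depending only on $X_u$ and $X_{u+w}$, respectively. Replace the kernel $\mathcal L(N_{(-\infty,0]}\mid X_u=\cdot)$ by $\mathcal L(N_{(-\infty,0]}\mid X_0=\cdot)$. Likewise replace $\mathcal L(N_{(w+h,\infty)}\mid X_{u+w}=\cdot)$ by $\mathcal L(N_{(w+h,\infty)}\mid X_{w+h}=\cdot)$. Each replacement costs at most $\Delta(h)$. ∎

Let $\hat\lambda_0(t)=E(\lambda_0(t)\mid N)$, in a shift-equivariant version with values in $[a,b]$. Put
$$
L_u=\int_u^{u+w}\{\hat\lambda_0(t)-F_u(t-u)\}^2dt .
$$
The law of $(L_u,F_u)$ does not depend on $u$, and $EL_u=wR(\mu)$. Lemma S.4 has two consequences.

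*A two-point bound.* Define
$$
\omega(h)=\int_h^w\{F(t)-F(t-h)\}^2dt,
$$
and let $\bar\omega(h)$ be the same integral over $\mathbb R$. By (S.2), $E\{\bar\omega(h)-\omega(h)\}\le4\beta h^2$.

For a given shape and record, the losses at $u=0$ and $u=h$ sum to at least $\omega(h)/2$. Truncate each loss at $M$, pass to $Q_0$ and $Q_h$, and apply (S.1) conditionally on the shape and the outside record. For any measurable set $\mathcal A$ of shapes on which $\omega(h)\ge2M$, this gives
$$
2E(L_0;F_0\in\mathcal A)\ge\frac M2E\big(e^{-\mu\bar\omega(h)/(4a)};F\in\mathcal A\big)-2M\varepsilon(h). \tag{S.3}
$$

*A one-jump bound.* Let $h=r/\mu$. Let $\mathcal B_h$ be the set of step shapes with exactly one jump, from some $x$ to some $y$, at a point $\tau\in(h,w-h)$. For such a shape, keep only the part of $\mu L_u$ that comes from $[\tau,\tau+h]$. This part is at most $r(b-a)^2$.

Pass to $Q_u$ and average over uniform $u\in[0,h]$. Given $F$, the data outside $[\tau,\tau+h]$ are independent of $u$ and of the data inside. After time is multiplied by $\mu$, this is the problem that defines $\kappa_r$. Therefore
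$$
\mu wR(\mu)\ge E\{\kappa_r(x,y);F\in\mathcal B_{r/\mu}\}-r(b-a)^2\varepsilon(r/\mu). \tag{S.4}
$$

### S.4. Proof of Theorem 3.1

Let $\delta,\eta\in(0,1]$, and let $0<h_0<w$ satisfy $h_0\le\delta\mu^{-1/2}$. We first show that
$$
\mu wR(\mu)\ge c\eta\,\big\{P(\mu\omega(h_0)>\eta)-K\sqrt\delta\big\}, \tag{S.5}
$$
with $c,K$ depending only on $a,b,\beta$.

Put $h_j=2^{-j}h_0$. Continuity of translation in $L^2$ gives $\omega(h_j)\to0$. Partition the event $\{\mu\omega(h_0)>\eta\}$ into sets $\mathcal A_j$, $j\ge1$, according to the first $j$ with $\mu\omega(h_j)\le\eta$. Since $\omega(2h)\le4\omega(h)$, we have $\mu\omega(h_j)>\eta/4$ on $\mathcal A_j$.

Apply (S.3) with $M=\eta/(8\mu)$, and use $e^{-v}\ge1-v$ for the contribution of $\bar\omega-\omega$. We obtain
$$
\mu E(L_0;F_0\in\mathcal A_j)\ge c\eta\{P(\mathcal A_j)-K\mu h_j^2-K\varepsilon(h_j)\}.
$$
By Lemma S.2, $\sum_j\{\mu h_j^2+\varepsilon(h_j)\}\le K\sqrt\delta$. Summing over $j$ proves (S.5).

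Now take $w=2$ and $h_0=1/m$, where $m=\lceil\sqrt\mu/\delta\rceil\le2\sqrt\mu/\delta$. The triangle inequality gives $\omega(1)\le m^2\omega(h_0)$. Since $E\omega(1)=D(1)$ and $\omega(1)\le(b-a)^2$,
$$
P\{\mu\omega(h_0)>\delta^2D(1)/8\}\ge P\{\omega(1)>D(1)/2\}\ge\frac{D(1)}{2(b-a)^2}.
$$
Choose $\delta$ so that $K\sqrt\delta$ is at most half the last quantity. Then use $\eta=\min\{1,\delta^2D(1)/8\}$ in (S.5). ∎

### S.5. Proof of Lemma 3.2

Symmetry follows by time reversal, so let $x<y$. Consider a Poisson process with rate $x$ before $0$ and rate $y$ after $0$. Let $Z_u$ be the likelihood ratio for moving the change to $u$. Put
$$
A_t=\int_0^tZ_u\,du,\qquad B_t=\int_{-t}^0Z_u\,du.
$$
The limits $A=A_\infty$ and $B=B_\infty$ are independent. They are finite because $\log Z_u$ drifts linearly to $-\infty$ in both directions.

In the Bayes problem on $[0,r]$, compute the posterior variance at time $t$ using the law with a change at $t$ as the dominating measure. This gives
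$$
\kappa_r(x,y)=\frac{(y-x)^2}r\int_0^rE\frac{A_{r-t}B_t}{A_{r-t}+B_t}\,dt\ \longrightarrow\ (y-x)^2E\frac{AB}{A+B}, \tag{S.6}
$$
since $uv/(u+v)$ increases in both arguments.

The posterior distribution function, evaluated at the true change point, is uniformly distributed. Letting $r\to\infty$ shows that $B/(A+B)$ is uniform on $(0,1)$. For $z=\frac12+iv$, it follows that
$$
E(A/B)^{1-z}=\frac{\pi(1-z)}{\cosh\pi v}.
$$

We next use the moment recursion for exponential functionals [Carmona, Petit and Yor (1997)], whose proof is short here. We have $B-B_t=Z_{-t}B'$, where $B'$ is a copy of $B$ independent of $Z_{-t}$. Also $B\ge1/(y-x)$ and $EZ_{-t}^z=e^{-t\Psi(z)}$. Taking expectations in
$$
B^z=z\int_0^\infty(B-B_t)^{z-1}Z_{-t}\,dt
$$
gives $EB^z=z\,EB^{z-1}/\Psi(z)$. By independence,
$$
E(A^{1-z}B^z)=\frac{\pi(\frac14+v^2)}{\Psi(z)\cosh\pi v}.
$$
In particular, $E\sqrt{AB}<\infty$. The Fourier transform of the hyperbolic secant gives
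$$
\frac{AB}{A+B}=\frac12\int_{-\infty}^\infty\frac{A^{1-z}B^z}{\cosh\pi v}\,dv,
$$
and Fubini's theorem proves (3.1).

Finally, keep each arrival with probability $q=(y-x)/(b-a)$, and add an independent Poisson process of rate $x-qa\ge0$. This converts the experiment with levels $(a,b)$ into the one with levels $(x,y)$. The ratio $\kappa_r(x,y)/(y-x)^2$ is the Bayes risk for the indicator that the change has occurred. Such processing cannot decrease it, which proves (3.2). ∎

### S.6. Proof of Theorem 3.3

*The path has no nonconstant smooth pieces.* Let $E^+$ be the event that $\lambda_0(t)>\lambda_0(0)$ for almost every $t$ in some interval $(0,r)$. Let $E^-$ be its mirror image. By Assumption 3,
$$
P(E^+\cap E^-)=E\{P(E^+\mid X_0)^2\}.
$$

For a measurable function $f$, let $S_r$ be the set of $t$ such that $f(s)>f(t)$ for almost every $s$ with $|s-t|<r$. If $J$ is an interval shorter than $r$, then both $f(s)>f(t)$ and $f(t)>f(s)$ hold almost everywhere on $(S_r\cap J)^2$. Hence $S_r$ is a null set.

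Stationarity now gives $P(E^+\cap E^-)=0$, so $P(E^+)=0$. The same argument applies to $-\lambda_0$. A nonconstant absolutely continuous function has a nonzero derivative on a set of positive measure. Thus, almost surely, a path that agrees almost everywhere with an absolutely continuous function on $[0,w]$ is almost everywhere constant there.

*The dichotomy.* If $\liminf_{h\to0}\omega(h)/h^2<\infty$, then $F$ has a square integrable weak derivative on $(0,w)$. Hence $\omega(h)/h^2\to\infty$ almost surely on the event that the path is nonconstant on $[0,w]$. Let $e(w)$ be the probability of this event. In (S.5), take $\eta=1$ and $h_0=\delta\mu^{-1/2}$. Letting $\mu\to\infty$ and then $\delta\to0$ gives
$$
\liminf_{\mu\to\infty}\mu R(\mu)\ge c\sup_{w>0}e(w)/w .
$$

Suppose that the supremum is finite. Among the intervals $[j/n,(j+2)/n]$, $-1\le j<n$, the mean number on which the path is nonconstant is then bounded in $n$. By Fatou's lemma, the number of points of $[0,1]$ in the support of the path's distributional derivative has finite mean. So $\lambda_0$ is a step process. This proves the first assertion.

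*Step processes.* By stationarity, the path agrees almost surely with its step version at each fixed time. Lemma S.2 gives $\varepsilon(r/\mu)\to0$. In (S.4), let $\mu\to\infty$ and then $r\to\infty$ to obtain
$$
\liminf_{\mu\to\infty}\mu R(\mu)\ge w^{-1}E\{\kappa(x,y);\text{ exactly one jump in }[0,w]\}.
$$
Take $w=1/n$, and write the right side as a sum over the $n$ subintervals of $[0,1]$. Fatou's lemma gives (3.3).

Dominated convergence, applied to $h^{-1}\int_0^1\{\lambda_0(t+h)-\lambda_0(t)\}^2dt$, gives $2\beta=\int(y-x)^2d\Pi$. Now (3.4) follows from (3.2). ∎

### S.7. Proof of Theorem 3.4

Group the functions charged by $W$ into classes according to their values at $-\ell$, $0$ and $\ell$. The classes have the forms $(x,x,x)$, $(x,x,y)$ and $(x,y,y)$. Call $(x,x,y)$ and $(x,y,y)$ *partners*. For a class $\alpha$, let $m_\alpha$ be its middle value, and let $p_\alpha$ be the density of the data integrated against $W$ over that class. Then $\tilde\lambda_0(0)=\sum m_\alpha p_\alpha/\sum p_\alpha$.

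Suppose that $m_\alpha\ne m_\gamma$ and that $\alpha,\gamma$ are not partners. We claim that on one half of the window, one class is constant and the other avoids that constant. By symmetry, let $\alpha$ equal $x$ on the left half, and let $m_\gamma=z$. Unless $\gamma$ avoids $x$ on the left, it is $(x,z,z)$. In that case $\alpha$ avoids $z$ on the right, since otherwise the two classes would be partners.

Split that half into two equal parts. On at least one part, the path that avoids the constant is itself constant. A test based on the two counts therefore has error probabilities at most $Ke^{-c\mu\ell}$. Each class has $W$-mass at most one, so
$$
\int\min(p_\alpha,p_\gamma)\le Ke^{-c\mu\ell}. \tag{S.7}
$$

If $\alpha$ has partner $\alpha'$, with levels $x$ and $y$, then
$$
|\tilde\lambda_0(0)-m_\alpha|\le|y-x|\frac{p_{\alpha'}}{p_\alpha+p_{\alpha'}}+K\sum_\gamma\frac{p_\gamma}{p_\alpha+p_\gamma},
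$$
where the sum is over the classes covered by (S.7). For a constant class the first term is absent. Square this inequality, integrate against $p_\alpha$, and add the results for two partners. Apart from terms bounded by (S.7), the total is
$$
(y-x)^2\int\frac{p_\alpha p_{\alpha'}}{p_\alpha+p_{\alpha'}}=\frac{(y-x)^2}\mu E\frac{A_{\mu\ell}B_{\mu\ell}}{A_{\mu\ell}+B_{\mu\ell}}\le\frac{\kappa(x,y)}\mu .
$$

On paths with a single jump from $x$ to $y$, the true law is dominated by $\Pi(\{(x,y)\})W$. On constant paths it is dominated by $W$. The remaining paths have probability at most $4L\ell^2=4L\mu^{-3/2}$. This proves the risk bound.

Condition (3.5) is immediate for finite chains. For a process with the two values $a,b$, (S.2) gives
$$
E\int_0^1|\lambda_0(t+h)-\lambda_0(t)|\,dt\le Kh .
$$
By Fatou's lemma its mean variation is finite, so it is a step process. If it jumps at least twice in $[0,t]$, then some dyadic subinterval has equal values at its endpoints and a different value at its midpoint. For a subinterval of length $2r$, this has probability
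$$
\frac{C(2r)-2C(r)+C(0)}{(b-a)^2}\le\frac{r^2\sup|C''|}{(b-a)^2}.
$$
Summing over dyadic subintervals gives (3.5). ∎

### S.8. Proof of Theorem 4.1

*Lower bound.* Here $2\beta\le\nu(b-a)^2$. Take $w=2$ and $h=1/m$, where
$$
m=\big\lceil\delta^{-1}\{\mu(\mu^2+\sigma)\}^{1/3}\big\rceil,\qquad0<\delta\le1 .
$$
Then $\mu h\le1$, and Lemma S.3 gives $\varepsilon(h)\le K\delta^{3/4}$.

On a two-point set, squared differences satisfy the triangle inequality. Therefore $\omega(h)\ge h\,\omega(1)$. Also $\omega(1)\ge p(b-a)^2/2$ with probability at least $p/2$. Since $E\bar\omega(h)\le6\beta h$, Markov's inequality gives an event of probability at least $p/4$ on which
$$
\omega(h)\ge hp(b-a)^2/2,\qquad\mu\bar\omega(h)\le24\beta/p .
$$
Apply (S.3) with $M=hp(b-a)^2/4$ to obtain $4R(\mu)\ge M(c-K\delta^{3/4})$. A sufficiently small fixed $\delta$ proves the bound.

*Upper bound.* If $\sigma<7\mu^2$, take the two-state chain with both transition rates equal to one, and apply Theorem 3.4.

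Otherwise let $n=\lfloor\sigma\rfloor\ge7$. Take a cycle of $2n$ states with forward rate $2n$ and backward rate $n$. Let $\Theta(t)$ be the unwrapped position divided by $n$. Put $\lambda_0(t)=S(\Theta(t))$, where $S$ has period two, equals $b$ on $[0,1)$, and equals $a$ on $[1,2)$.

The entropy production rate is $n\log2$, and the jump rate of $\lambda_0$ is $3$. With $\theta=\Theta(0)$, the martingale $\Theta(t)-\theta-t$ has variance $3t/n$. Averaging over the uniform initial state gives
$$
P(\lambda_0(1)\ne\lambda_0(0))\ge1-E|\Theta(1)-\theta-1|\ge1-\sqrt{3/n}\ge1/3 .
$$
So the process belongs to $\mathcal M(\sigma)$.

Let $T$ be an even integer, and put $\eta=\sup_{0\le t\le T}|\Theta(t)-\theta-t|$. Doob's inequality gives $E\eta\le2\sqrt{3T/n}$. Let $U(\vartheta)$ count the arrivals $t\in(0,T]$ with $S(\vartheta+t)=b$, and let $\hat\theta$ maximize $U$.

Condition on the hidden path, and put $m=\mu T/2$. For $0\le d\le1$, the process $U(\theta+d)-U(\theta)$ is a difference of two independent Poisson processes in $d$, with rates in $[ma,mb]$. For $\eta<d<1-\eta$, its upward rate is $ma$ and its downward rate is $mb$. With $z=\sqrt{b/a}$, we have
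$$
a(z-1)+b(z^{-1}-1)=-(\sqrt b-\sqrt a)^2 .
$$
Hence the conditional mean of $z^{U(\theta+d)-U(\theta)}$ is at most $e^{-m(cd-K\eta)}$. The same argument applies to $U(\theta-d)-U(\theta)$.

Let $\hat d$ be the distance from $\hat\theta$ to $\theta$ modulo two. The maximal inequality for the two exponential martingales gives
$$
P(\hat d>r\mid X)\le2e^{-m(cr-K\eta)}.
$$
Thus $E\hat d\le K(E\eta+1/m)$. The estimate $S(\hat\theta+t)$ differs from $\lambda_0(t)$ on a subset of $[0,2]$ of length at most $4(\hat d+\eta)$. Therefore
$$
R(\mu)\le K\big\{\sqrt{T/n}+1/(\mu T)\big\}.
$$
Taking $T=2\lceil(n/\mu^2)^{1/3}\rceil$ gives $R(\mu)\le K(\mu n)^{-1/3}$, as required. ∎

### S.9. Proof of Proposition 4.2

The jump rate is $\nu_\mu=2|C'(0^+)|/(b-a)^2$. By Section S.7, (3.5) holds with a constant independent of $\mu$. Theorem 3.4 therefore gives $\mu R(\mu)\le\nu_\mu\kappa(a,b)+o(1)$.

For the reverse inequality, Lemma S.3 gives $\varepsilon(r/\mu)\to0$ for fixed $r$. Moreover,
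$$
P(F\in\mathcal B_h)\ge\frac{D(w)}{(b-a)^2}-Kw^2-2\nu_\mu h\ge\nu_\mu w-K'w^2-2\nu_\mu h .
$$
Insert this in (S.4) and divide by $w$. Then let $\mu\to\infty$, $w\to0$ and $r\to\infty$, in that order. ∎
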